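\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\w}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Worst-Case Complexity of Simba on Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned methods become cheaper when each step is computed in a coarse subspace, but such steps can carry the iterates away from the solution. Simba, introduced by Tsipinakis and Parpas, is a method of this kind. Its known complexity bound on strongly convex functions is the product of the condition number $\kappa$, a logarithm of the accuracy and the squared size of the gradients. Here, we determine its worst-case complexity up to an absolute constant. The size of the gradients enters only linearly, in an additive term that does not depend on the accuracy. If every coarse model retains a fraction $\xi$ of the gradient norm, as the original theorem assumes, this term grows like $\kappa^{(1-\xi)/2}$. For independent random coarse models we remove that assumption. The term then grows like $\kappa^{1/3}$ when the preconditioner is not truncated, and truncation raises the exponent to $1/2$. We give examples that attain all three exponents.
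\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
\min_{\x} f(\x),
\]
where $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and $\x$ is a vector or a list of matrices, called layers. We write $\x^*$ for the minimizer, $\kappa:=L/\mu$ and $\Delta_k:=f(\x_k)-f(\x^*)$, and we let $D>0$ be a bound on $\|\x_0-\x^*\|$.

Simba \cite{simba} restricts the gradient to a coarse space by an operator $\RR_k$. It preconditions the result using its own outer product, whose eigenvalues are kept above a floor $m>0$. The main theorem of \cite{simba}, Theorem 3.4 there, treats the method without momentum on a vector variable. It assumes $\|\RR_k\nabla f(\x_k)\|>\xi\|\nabla f(\x_k)\|$ at every step. For $\|\RR_k\|_\op\le1$, it shows that accuracy $\epsilon$ is reached after order
\begin{equation}\label{eq:old}
\frac{\kappa}{\xi^4}\cdot\frac{M}{m}\cdot\log\frac{\Delta_0}{\epsilon}
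\end{equation}
iterations, where $M$ bounds the eigenvalues of all the preconditioners. This guarantee has two limitations.

\textbf{Shortfall I: The size of the gradients multiplies the rate.}
The constant $M$ can be as large as $L^2D^2$, and the recommended floor is $m=10^{-8}$. The bound \eqref{eq:old} charges the ratio $M/m$ for every digit of accuracy. It leaves open how much of this cost is real.

\textbf{Shortfall II: Random coarse models need not satisfy the assumption.}
In practice $\RR_k$ selects coordinates at random. A sample can miss every nonzero entry of the gradient, and then no positive $\xi$ exists. The statement in expectation in \cite{simba} is deduced from the deterministic theorem and has the same restriction.

We remove both limitations and prove matching lower bounds. The main difficulty is that a coarse step can decrease $f$ while increasing the distance to $\x^*$. Steps have bounded length, so the complexity depends on how far this drift can go.

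\subsection{Related Work}

With a vector variable and $\RR_k=\w I$, Simba is clipped gradient descent with maximal step length $t$. Koloskova, Hendrikx and Stich \cite[Theorem 2.5]{khs} showed that clipping adds $O(\sqrt\kappa D/t)$ iterations to the complexity of gradient descent. Lobanov et al.\ \cite{lobanov} and Vankov et al.\ \cite{vankov} obtained a contraction factor $1-\Omega(t/D)$ while the gradients are large. Full gradient steps keep the iterates within distance $D$ of $\x^*$, and this fails for coarse steps. A similar contraction is stated in \cite{lobanov} for a coordinate method with a smoothly damped step. The example in Theorem \ref{thm:lowrandom} rules out a bound of that form for Simba when $D$ is the initial distance. Gupta, Balakrishnan and Ramdas \cite{gbr} studied the length of gradient descent paths, and we use a version of their quadratic example in one boundary case.

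For matrix layers, Simba clips singular values. Jawanpuria, Garai and Mishra \cite{jgm} proved linear convergence of such spectral updates on matrix quadratics, without subsampling. Applied to Simba, their global bound is $O(\kappa\sqrt{M/m}\log(\Delta_0/\epsilon))$, which is again a product. Spectral clipping has also been analyzed with weight decay, as a Frank--Wolfe method \cite{jss}, and for non-convex stochastic problems \cite{ykt}. Dion3 \cite{dion} applies a spectral update to a subset of the rows.

Rates under an angle condition are given in \cite{uv}, and rates for random coordinate descent in \cite{nesterov,rt}. In those works the step scales with the gradient, so the additive term studied here does not arise.

\subsection{Contributions}

Table \ref{tab} lists the results for the step size $t=\sqrt m/L$, in terms of
\begin{equation}\label{eq:gamma}
\Lambda:=\frac{LD}{\sqrt m},\qquad
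\Gamma:=\Big(1+\frac{\kappa^{1-\xi}-1}{1-\xi}\Big)^{1/2}.
\end{equation}
For fixed $\xi\in(0,1)$, the factor $\Gamma$ has order $\kappa^{(1-\xi)/2}$.

\begin{table}[h]
\centering
\caption{Order of the number of iterations, or of its expectation, for $\Lambda\ge1$. Here $p$ is the sampling rate and $\mathcal L=\log(LD^2/\epsilon)$.}\label{tab}
\begin{tabular}{llll}
\toprule
Coarse models & Iterations & Upper bound & Lower bound\\
\midrule
Retain a fraction $\xi$ & $\xi^{-4}\kappa\Lambda^2\mathcal L$ & \cite{simba} & \\
Retain a fraction $\xi$ & $\xi^{-2}\kappa\mathcal L+\xi^{-1}\Gamma\Lambda$ & Theorem \ref{thm:coarse} & Theorem \ref{thm:lowcoarse}\\
Random, untruncated & $p^{-1}(\kappa\mathcal L+\kappa^{1/3}\Lambda)$ & Theorem \ref{thm:random} & Theorem \ref{thm:lowrandom}\\
Random, any truncation & $p^{-1}(\kappa\mathcal L+\kappa^{1/2}\Lambda)$ & Lemma \ref{lem:basic} & Theorem \ref{thm:lowtrunc}\\
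\bottomrule
\end{tabular}
\end{table}

The second row is our main result. It holds under the hypotheses of \cite{simba} and is sharp up to an absolute constant, in all parameters at once. The third row needs no assumption on the individual samples and is also sharp up to an absolute constant. Both improve by a power of $\kappa$ on the factor $\sqrt\kappa$ that the usual descent argument gives. For truncated preconditioners we show that no such improvement is possible. Like the theorem of \cite{simba}, our results concern exact gradients and no momentum.

\section{Description of the Algorithm}

We first recall the coarse models and then put the Simba step in closed form.

\subsection{Background Knowledge - Coarse Models}

The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the Euclidean inner product and norm over all entries of all layers. The symbol $\|\cdot\|_\op$ denotes the largest spectral norm of a layer. A vector is a layer with one column. A restriction operator $\RR$ multiplies each layer from the left by a matrix of its own, which reduces its $n$ rows to $n_\ell$ rows. The prolongation operator is $\RR^T$. The choice recommended in \cite{simba} is the following.

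\begin{definition}\label{def:sampling}
Row sampling at rate $p$ keeps, in each layer, a uniformly random set of $n_\ell=pn$ rows. The samples are independent across iterations.
\end{definition}

\subsection{Simba}

Let $\w G=\sum_i\sigma_i\w u_i\w v_i^T$ be the SVD of one layer of the restricted gradient. Here $\sigma_1\ge\sigma_2\ge\dots$, and $\sigma_i=0$ beyond the rank. Simba forms $\w G\w G^T$, replaces every eigenvalue after the first $r$ by $\sigma_{r+1}^2$, and raises all eigenvalues to at least $m$. Applying the inverse square root of this matrix to $\w G$ gives
\begin{equation}\label{eq:psi}
\psi(\w G)=\sum_i\frac{\sigma_i}{\max\{\sigma_i,\tau\}}\w u_i\w v_i^T,
\qquad \tau:=\max\{\sigma_{r+1},\sqrt m\}.
\end{equation}
We take the SVD to be exact and apply $\psi$ layer by layer. With $\g_k:=\nabla f(\x_k)$, the method is
\begin{equation}\label{eq:simba}
\x_{k+1}=\x_k+\dd_k,\qquad \dd_k:=-t\,\RR_k^T\psi(\RR_k\g_k).
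\end{equation}

We call the method \emph{untruncated} if every restricted layer has at most $r+1$ rows or at most $r+1$ columns. This always holds for vector layers. In that case $\tau$ may be replaced by $\sqrt m$ in \eqref{eq:psi}. Hence $\psi(\w G)$ is the Euclidean projection of $\w G/\sqrt m$ onto the ball $\{\|\WW\|_\op\le1\}$. For a single vector, $\psi(\w G)=\w G/\max\{\|\w G\|,\sqrt m\}$.

\section{Convergence Analysis}

This section bounds the number of iterations
\[
K_\epsilon:=\min\{k:\Delta_k\le\epsilon\},\qquad 0<\epsilon\le\Delta_0,
\]
first for deterministic and then for random coarse models. We write $\z_k:=\x_k-\x^*$, and $\E_k$ for the expectation given $\RR_0,\dots,\RR_{k-1}$. The assumptions are as follows.

\begin{assumption}\label{ass:f}
The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, where $0<\mu<L$.
\end{assumption}

We use the standard consequences $\|\g_k\|^2\ge2\mu\Delta_k$, $\Delta_k\le\ip{\g_k}{\z_k}$ and $\Delta_0\le LD^2/2$.

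\begin{assumption}\label{ass:R}
For all $k$, $\|\RR_k\|_\op\le1$.
\end{assumption}

This is only a normalization. If the bound is $\omega$, replace $(\RR_k,m,t,\xi)$ by $(\RR_k/\omega,m/\omega^2,t\omega,\xi/\omega)$, which leaves the iterates unchanged. Each result uses one of the next two assumptions.

\begin{assumption}\label{ass:coarse}
There is $\xi\in(0,1)$ such that $\|\RR_k\g_k\|\ge\xi\|\g_k\|$ for all $k$.
\end{assumption}

\begin{assumption}\label{ass:random}
The $\RR_k$ are independent and identically distributed, and $\E[\RR_k^T\RR_k]\succeq p\w I$ for some $p>0$.
\end{assumption}

Assumption \ref{ass:coarse} is the assumption of \cite{simba} without its second condition $\|\RR_k\g_k\|>e$. The operators may be chosen adaptively and may include fine steps $\RR_k=\w I$. Under this assumption we treat the realized sequence as fixed, so expectations can be dropped. Row sampling at rate $p$ satisfies Assumption \ref{ass:random}.

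The first result records what the descent inequality alone gives. Its last step is the variable drift argument of \cite{johannsen}.

\begin{lemma}\label{lem:basic}
Let Assumptions \ref{ass:f} and \ref{ass:R} hold and let $0<t\le\sqrt m/L$. Then
\begin{equation}\label{eq:steps}
\Delta_k-\Delta_{k+1}\ge\tfrac L2\|\dd_k\|^2,\qquad\text{and hence}\qquad\sum_k\|\dd_k\|^2\le D^2 .
\end{equation}
Set $(p_1,p_2)=(\xi,\xi^2)$ under Assumption \ref{ass:coarse} and $(p_1,p_2)=(p,p)$ under Assumption \ref{ass:random}. In either case, for every integer $j\ge0$,
\begin{equation}\label{eq:basic}
\E K_\epsilon\le j+\frac{2}{p_1t}\sqrt{\frac{2\,\E\Delta_j}{\mu}}
+\frac{\sqrt m}{p_2t\mu}\Big(1+\log\frac{\Delta_0}{\epsilon}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\w G=\RR_k\g_k$ and $h=\ip{\w G}{\psi(\w G)}$. From \eqref{eq:psi},
\begin{equation}\label{eq:h}
h\ge\sqrt m\,\|\psi(\w G)\|^2,\qquad h\ge\frac{\|\w G\|^2}{\max\{\sqrt m,\|\w G\|\}} .
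\end{equation}
Since $\|\dd_k\|\le t\|\psi(\w G)\|$, the first inequality gives $L\|\dd_k\|^2\le(Lt/\sqrt m)\,th\le th$. By smoothness,
\begin{equation}\label{eq:descent}
\Delta_k-\Delta_{k+1}\ge th-\tfrac L2\|\dd_k\|^2\ge\tfrac12th\ge\tfrac L2\|\dd_k\|^2 ,
\end{equation}
which proves \eqref{eq:steps}.

Now use the second inequality in \eqref{eq:h}. Under Assumption \ref{ass:coarse} we have $\|\w G\|\ge\xi\|\g_k\|$. Under Assumption \ref{ass:random} we have $\|\w G\|\le\|\g_k\|$ and $\E_k\|\w G\|^2\ge p\|\g_k\|^2$. In both cases
\[
\Delta_k-\E_k\Delta_{k+1}\ge H(\Delta_k),\qquad
H(u):=\frac t2\min\Big\{p_1\sqrt{2\mu u},\ \frac{2p_2\mu u}{\sqrt m}\Big\}.
\]
Let $\Psi(v):=\int_0^v du/H(\max\{u,\epsilon\})$. If $\Delta_k>\epsilon$, then $\Psi(\Delta_k)-\Psi(\Delta_{k+1})\ge(\Delta_k-\Delta_{k+1})/H(\Delta_k)$, because $H$ is increasing. Therefore $\mathbb P(K_\epsilon>k)\le\E\Psi(\Delta_k)-\E\Psi(\Delta_{k+1})$. Summing over $k\ge j$ gives $\E K_\epsilon\le j+\E\Psi(\Delta_j)$. For $v\le\Delta_0$, integration gives
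\[
\Psi(v)\le\frac{2}{p_1t}\sqrt{\frac{2v}\mu}+\frac{\sqrt m}{p_2t\mu}\Big(1+\log\frac{\Delta_0}\epsilon\Big).
\]
Jensen's inequality completes the proof.
\end{proof}

Taking $j=0$ yields the last row of Table \ref{tab}. The proof also contains the theorem of \cite{simba}. If $M\ge\max\{m,\|\RR_k\g_k\|^2\}$, then \eqref{eq:h} and \eqref{eq:descent} give the contraction factor $1-\xi^2t\mu/\sqrt M$. At the step size $t=\xi^2m/(L\sqrt M)$ used there, this is exactly their factor.

The main theorem goes further by following the distance to the minimizer together with the function value.

\begin{theorem}\label{thm:coarse}
Let $\x$ be a single vector, let Assumptions \ref{ass:f}, \ref{ass:R} and \ref{ass:coarse} hold, and let $0<t\le\sqrt m/L$. Then, with $\Gamma$ as in \eqref{eq:gamma},
\[
K_\epsilon\le\frac{10\,\Gamma D}{\xi t}+\frac{\sqrt m}{\xi^2t\mu}\Big(4+\log\frac{\Delta_0}{\epsilon}\Big).
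\]
\end{theorem}

\begin{proof}
Define
\[
\delta:=1-\xi,\qquad \Delta_*:=\frac{m}{2\mu\xi^2},\qquad
v_k:=\frac{t\|\g_k\|}{\Delta_k},\qquad V_k:=\sum_{i<k}v_i .
\]
Let $j$ be the first index with $\Delta_j\le\Delta_*$ or $V_j>\log\kappa$. It is finite by Lemma \ref{lem:basic}. For $k<j$ we have $\|\RR_k\g_k\|\ge\xi\sqrt{2\mu\Delta_k}>\sqrt m$, so
\begin{equation}\label{eq:cone}
\|\dd_k\|\le t,\qquad \ip{\g_k}{\dd_k}=-t\|\RR_k\g_k\|\le-\xi t\|\g_k\| .
\end{equation}

\emph{Decrease of the function value.} For $k<j$, smoothness, \eqref{eq:cone} and $Lt\le\sqrt m$ give
\[
\Delta_k-\Delta_{k+1}\ge\xi t\|\g_k\|-\tfrac12t\sqrt m
\ge\xi v_k\Delta_k\big(1-\tfrac12\sqrt{\Delta_*/\Delta_k}\big).
\]
Put $Y_k:=\sqrt{\Delta_k}-\frac12\sqrt{\Delta_*}$, which is positive for $k<j$. Then
\[
Y_k-Y_{k+1}\ge\frac{\Delta_k-\Delta_{k+1}}{2\sqrt{\Delta_k}}\ge\frac{\xi v_k}2Y_k ,
\]
so $Y_j\le e^{-\xi V_j/2}\sqrt{\Delta_0}$. Whichever condition defines $j$, it follows that $\sqrt{\Delta_j}\le\sqrt{\Delta_*}+\kappa^{-\xi/2}\sqrt{\Delta_0}$. Hence
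\begin{equation}\label{eq:gapj}
\sqrt{2\Delta_j/\mu}\le\frac{\sqrt m}{\xi\mu}+\kappa^{\delta/2}D .
\end{equation}

\emph{Growth of the distance.} Put $A_k:=(\|\z_k\|^2+2\Delta_k/L)^{1/2}$. Then $A_0\le\sqrt2D$, and \eqref{eq:steps} gives
\begin{equation}\label{eq:A}
A_{k+1}^2\le A_k^2+2\ip{\z_k}{\dd_k}.
\end{equation}
Fix $k<j$. Let $\w u=\g_k/\|\g_k\|$, $\alpha=\ip{\z_k}{\w u}$ and $\beta=\|\z_k-\alpha\w u\|$. Convexity gives $\alpha\ge\Delta_k/\|\g_k\|=t/v_k$. By \eqref{eq:cone}, the part of $\dd_k$ orthogonal to $\w u$ has norm at most $t\sqrt{1-\xi^2}$. Since $2\sqrt{1-\xi^2}\,\alpha\beta\le(1+\xi)\alpha^2+(1-\xi)\beta^2$, we obtain
\[
2\ip{\z_k}{\dd_k}\le2t\big(\sqrt{1-\xi^2}\,\beta-\xi\alpha\big)
\le\frac{t\delta(\alpha^2+\beta^2)}{\alpha}\le\delta v_kA_k^2 .
\]
Thus $A_k\le A_0e^{\delta V_k/2}$ for $k\le j$.

\emph{The number of steps.} By \eqref{eq:cone}, $\|\dd_k+t\w u\|\le t\sqrt{2\delta}$. So for any $\theta\ge\sqrt{2\delta}$,
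\[
\ip{\z_k}{\dd_k}\le-\frac{t^2}{v_k}+\theta tA_k\le\theta^2v_kA_k^2-\theta tA_k ,
\]
where the last step is the arithmetic--geometric mean inequality. Together with \eqref{eq:A} this gives
\[
A_{k+1}-A_k\le\frac{A_{k+1}^2-A_k^2}{2A_k}\le\theta^2v_kA_k-\theta t .
\]
If $j\ge1$, sum over $k<j-1$ and use $V_{j-1}\le\log\kappa$. The result is
\[
(j-1)\theta t\le A_0(1+\theta^2I),\qquad I:=\int_0^{\log\kappa}e^{\delta s/2}\,ds .
\]
Since $\kappa^\delta=(1+\delta I/2)^2$, we have $\Gamma^2=1+I+\delta I^2/4$. Choose $\theta^2=2\delta+1/I$. Then $\theta^2I\ge1$ and
\[
(j-1)t\le2A_0\theta I=2A_0\sqrt{I+2\delta I^2}\le8\Gamma D .
\]
This also holds for $j=0$. Insert it and \eqref{eq:gapj} into \eqref{eq:basic}. The claim follows because $\kappa^{\delta/2}\le\Gamma$ and $1\le\sqrt m/(t\mu)$.
\end{proof}

For random coarse models an individual step can be almost orthogonal to the gradient, so this proof does not apply. We instead regard the Simba direction as a function of the sample. In the space of such functions the mean step is a projection onto a fixed convex set. This lets us adapt the usual potential for projected gradient descent (see, for example, \cite{bg}).

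\begin{theorem}\label{thm:random}
Let the method be untruncated, with any number of layers. Let Assumptions \ref{ass:f}, \ref{ass:R} and \ref{ass:random} hold and let $0<t\le\sqrt m/L$. Then
\begin{equation}\label{eq:sublinear}
\E\Delta_k\le\frac{3D\Delta_0+\sqrt m\,D^2}{D+ptk}\qquad\text{for all }k\ge0 .
\end{equation}
Moreover,
\[
\E K_\epsilon\le\frac{6\,\kappa^{1/3}D}{pt}+\frac{\sqrt m}{pt\mu}\Big(3+\log\frac{\Delta_0}{\epsilon}\Big).
\]
\end{theorem}

\begin{proof}
Let $\RR$ be an independent copy of $\RR_0$. Write $\Eb$ for the expectation over $\RR$ alone and put $\w S:=\Eb[\RR^T\RR]\succeq p\w I$. Define
\[
\WW_k:=\psi(\RR\g_k),\qquad h_k:=\Eb\ip{\RR\g_k}{\WW_k},\qquad w_k:=\Eb\|\WW_k\|^2 .
\]
Then $\E_k\dd_k=-t\,\Eb[\RR^T\WW_k]$. By \eqref{eq:h} and the first inequality in \eqref{eq:descent},
\begin{equation}\label{eq:meandescent}
h_k\ge\sqrt m\,w_k,\qquad \E_k\Delta_{k+1}\le\Delta_k-t\big(h_k-\tfrac12\sqrt m\,w_k\big).
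\end{equation}
The fluctuations of the steps are collected in
\[
\w n_k:=\dd_k-\E_k\dd_k,\qquad \w M_k:=\z_0+\sum_{i<k}\w n_i,\qquad
B_k:=\max\{D,\|\w M_1\|,\dots,\|\w M_k\|\}.
\]
By \eqref{eq:steps}, $\sum_k\E\|\w n_k\|^2\le D^2$. Doob's $L^2$ inequality therefore gives $\E B_k\le3D$.

Now set
\[
\ZZ_k:=\RR\w S^{-1}\w M_k-t\sum_{i<k}\WW_i,\qquad N_k:=\Eb\|\ZZ_k\|^2,\qquad \lambda_k:=B_k/p+tk .
\]
By construction, $\Eb[\RR^T\ZZ_k]=\z_k$ and $\|\ZZ_k\|_\op\le\lambda_k$. Since $\WW_k$ is the projection of $\RR\g_k/\sqrt m$ onto the unit ball of $\|\cdot\|_\op$,
\[
\ip{\RR\g_k-\sqrt m\,\WW_k}{\ZZ_k-\lambda_k\WW_k}\le0 .
\]
Averaging over $\RR$ and using convexity, we get
\begin{equation}\label{eq:vi}
\Delta_k\le\ip{\g_k}{\z_k}\le\lambda_k(h_k-\sqrt m\,w_k)+\sqrt m\,\Eb\ip{\WW_k}{\ZZ_k}.
\end{equation}
By \eqref{eq:meandescent} and then \eqref{eq:vi},
\begin{align*}
(\lambda_k+t)\E_k\Delta_{k+1}-\lambda_k\Delta_k
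&\le t\Delta_k-t\lambda_k(h_k-\sqrt m\,w_k)-\tfrac12\sqrt m\,t^2w_k\\
&\le\tfrac12\sqrt m\,\big(2t\,\Eb\ip{\WW_k}{\ZZ_k}-t^2w_k\big).
\end{align*}
On the other hand, $\ZZ_{k+1}=\ZZ_k-t\WW_k+\RR\w S^{-1}\w n_k$. Here $\E_k\w n_k=0$ and $\Eb\|\RR\w S^{-1}\w n_k\|^2\le\|\w n_k\|^2/p$, so
\[
\E_kN_{k+1}-N_k\le-2t\,\Eb\ip{\WW_k}{\ZZ_k}+t^2w_k+\E_k\|\w n_k\|^2/p .
\]
Let $\Phi_k:=\lambda_k\Delta_k+\frac12\sqrt m\,N_k$. We have $\lambda_{k+1}=\lambda_k+t+(B_{k+1}-B_k)/p$ and $\Delta_{k+1}\le\Delta_0$. The last two displays therefore give
\[
p\,(\E_k\Phi_{k+1}-\Phi_k)\le\Delta_0\,\E_k(B_{k+1}-B_k)+\tfrac12\sqrt m\,\E_k\|\w n_k\|^2 .
\]
Since $p\Phi_0\le D\Delta_0+\frac12\sqrt mD^2$, summation yields $p\,\E\Phi_k\le3D\Delta_0+\sqrt mD^2$. As $p\Phi_k\ge(D+ptk)\Delta_k$, this proves \eqref{eq:sublinear}.

Finally, take $j=\lceil(\kappa^{1/3}D+\sqrt m/\mu)/(pt)\rceil$. By \eqref{eq:sublinear},
\[
\frac{2\,\E\Delta_j}\mu\le\frac{3\kappa D^3+2\sqrt mD^2/\mu}{ptj}\le5\kappa^{2/3}D^2 .
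\]
The second claim follows from \eqref{eq:basic}, since $1+2\sqrt5<6$.
\end{proof}

The proof of \eqref{eq:sublinear} does not use $\mu>0$. That bound thus holds for every smooth convex function with a minimizer, even if its level sets are unbounded.

\section{Worst-Case Examples}

We now show that the three exponents are attained. Throughout this section,
\begin{equation}\label{eq:range}
\kappa\ge\kappa_0,\qquad 0<t\le\frac{2\sqrt m}L,\qquad 0<\epsilon\le\frac{\mu D^2}{2\kappa},
\end{equation}
where $\kappa_0$ is a sufficiently large absolute constant. Larger steps can fail to converge: on $L\|\x\|^2/2$, a single nonzero entry $t/2$ changes sign whenever its row is selected. For the steps in \eqref{eq:range}, the proof of \eqref{eq:descent} still shows that $\Delta_k$ is non-increasing.

\textbf{Set up:} Rescaling $\x$ and $f$, and with them $t$, $m$ and $\epsilon$, we assume $L=D=1$ and $\mu=1/\kappa$. All examples have $\x^*=0$. By \eqref{eq:range}, $\|\x_k\|>\sqrt\mu$ implies $K_\epsilon>k$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise.

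Smoothed maxima of linear functions are a standard source of lower bounds \cite{gn}. For a compact convex set $\mathcal C\ni0$, with Euclidean projection $\Pi_{\mathcal C}$, we use
\begin{equation}\label{eq:fC}
f_{\mathcal C}(\x):=\frac\mu2\|\x\|^2+\frac12\max_{\y\in\mathcal C}\Big\{\ip\y\x-\frac12\|\y\|^2\Big\},
\qquad \nabla f_{\mathcal C}(\x)=\mu\x+\frac12\Pi_{\mathcal C}(\x).
\end{equation}
This function satisfies Assumption \ref{ass:f} and is minimized at $0$.

\subsection{Deterministic coarse models}

In the first example the iterates spiral away from the minimizer, although every step satisfies Assumption \ref{ass:coarse}.

\begin{theorem}\label{thm:lowcoarse}
Let $\xi\in(0,1)$ and let \eqref{eq:range} hold. There are a function on some $\R^n$, a point with $\|\x_0-\x^*\|\le D$ and unit row vectors $\RR_k$ that satisfy Assumptions \ref{ass:f}--\ref{ass:coarse} and for which
\[
K_\epsilon=\Omega\Big(\frac{\Gamma D}{\xi t}+\frac{\sqrt m}{\xi^2t\mu}\log\frac{LD^2}{2\epsilon}\Big).
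\]
\end{theorem}

\begin{proof}
We choose $\RR_k=\w w^T$, where $\w w$ is a unit vector with $\ip{\w w}{\g_k}\ge\xi\|\g_k\|$. The step is then
\begin{equation}\label{eq:rankone}
\dd_k=-t\min\{1,\ip{\w w}{\g_k}/\sqrt m\}\,\w w .
\end{equation}
It suffices to attain the larger of the two terms.

For the second term, take $f=\mu\|\x\|^2/2$ on $\R^2$, $\|\x_0\|=1$ and $\ip{\w w}{\x_k}=\xi\|\x_k\|$. Then $\|\x_{k+1}\|\ge(1-\xi^2t\mu/\sqrt m)\|\x_k\|$, and $t\mu/\sqrt m\le1/2$. As $2\epsilon\le\mu^2$, this gives
\begin{equation}\label{eq:lowlog}
K_\epsilon\ge\frac{\sqrt m}{4\xi^2t\mu}\log\frac\mu{2\epsilon}\ge\frac{\sqrt m}{8\xi^2t\mu}\log\frac1{2\epsilon}.
\end{equation}
This proves the theorem unless $\sqrt m\le\xi\mu\Gamma/4$, which we assume from now on. Let $\delta=1-\xi$, and let $\eta\in(0,1)$ be a small absolute constant, to be fixed in Case 2.

\emph{Case 1: $\kappa^{\delta/2}\le4/\eta$.} Here $\xi\ge1/2$ and $\Gamma=O(\sqrt{\log\kappa})$. Following \cite{gbr}, we use a quadratic with geometrically spaced eigenvalues. Let $J=\lfloor\log_4\kappa\rfloor$, $f=\frac12\sum_{i=1}^J4^{-i}x_i^2$, $\x_0=J^{-1/2}(1,\dots,1)$ and $\w w=\g_k/\|\g_k\|$. The method is gradient descent with step sizes in $[t/\max\{1,\sqrt m\},2]$. If $S_k$ is the sum of the first $k$ step sizes, then
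\[
1-4^{-i}S_k\le\sqrt J\,x_{i,k}\le\exp(-4^{-i}S_k).
\]
Let $k_i$ be the first $k$ with $S_k\ge4^i$. For $i\ge2$, the number $\sqrt Jx_{i,k}$ is at least $5/8$ at $k_{i-1}$ and at most $3/8$ at $k_i$. Hence $(k_i-k_{i-1})t\ge1/(4\sqrt J)$. The last coordinate still exceeds $\sqrt\mu$ at $k_{J-1}$, so $K_\epsilon\ge(J-2)/(4t\sqrt J)=\Omega(\Gamma/(\xi t))$.

\emph{Case 2: $\kappa^{\delta/2}>4/\eta$.} In this case the implied constants do not depend on $\eta$. Put $\phi=\arccos\xi$ and $a=\tan(\phi/2)$. Then $a^2/(1+a^2)=\delta/2$ and $\delta/2\le a^2\le\delta$. Define $T$ by $e^{(a+1/a)T}=\eta^2a^3\kappa$. Since $a^{3\delta/2}\ge(\delta/2)^{3\delta/4}\ge1/2$,
\begin{equation}\label{eq:T}
e^{aT}=(\eta^2a^3\kappa)^{\delta/2}\ge\frac\eta2\kappa^{\delta/2}>2,\qquad
\Gamma\le\frac{\kappa^{\delta/2}}a\le\frac{2e^{aT}}{\eta a}.
\end{equation}

Consider the smooth curve $\w c(s)=e^{-s^2/2}(s^i/\sqrt{i!})_{i\ge0}$ in $\ell^2$. It satisfies $\ip{\w c(s)}{\w c(\sigma)}=e^{-(s-\sigma)^2/2}$. Hence $\w c(s)$ and $\w c'(s)$ are orthonormal and $\|\w c''(s)\|=\sqrt3$. For $s\in[0,T]$ define
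\begin{gather*}
\zeta(s):=\frac a2\big(e^{-as}+e^{-a(T-s)}\big),\qquad
\rho(s):=\frac12\exp\Big(as-\int_0^s\zeta\Big),\\
\y(s):=\eta a^2e^{-s/a}\big(a\w c(s)-\w c'(s)\big),\qquad
\x(s):=\rho(s)\w c(s)+\y(s),\qquad \g(s):=\mu\x(s)+\tfrac12\y(s).
\end{gather*}
We have $\zeta\le a$ and $\int_0^T\zeta\le1$. So $e^{as-1}/2\le\rho(s)\le e^{as}/2$. Also $\|\x(0)\|\le1$ for small $\eta$. With $u=s-\sigma$,
\begin{equation}\label{eq:normal}
\ip{\y(\sigma)}{\w c(s)}=\eta a^3e^{-s/a}\,(1-u/a)\,e^{u/a}e^{-u^2/2}
\le\eta a^3e^{-s/a}=\ip{\y(s)}{\w c(s)} .
\end{equation}
The definition of $T$ and \eqref{eq:T} give
\[
\|\y(s)\|\ge\eta a^2e^{-T/a}=\frac{\mu e^{aT}}{\eta a}\ge\frac{\mu\Gamma}2 .
\]
We draw three conclusions, using $\g=(\frac12+\mu)\y+\mu\rho\w c$. First, $\mu\rho(s)\le\eta\zeta(s)\|\y(s)\|$, so the angle between $\g(s)$ and $\y(s)$ is $O(\eta\zeta(s))$. Second, $\ip{\y(s)}{\w c(s)}>0$, so $\xi\|\g(s)\|\ge\xi\|\y(s)\|/2\ge\sqrt m$. Third, $t\le2\sqrt m\le\|\y(0)\|\le2\eta a^2$.

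We now place iterates on the curve $\x(\cdot)$, starting from $s_0=0$. Given $s_k$, put
\[
\zeta_k:=\zeta(s_k),\qquad l_k:=\frac{2t}{\rho(s_k)}=O(\eta\zeta_k),\qquad
\w q_k:=(a-\zeta_k)\w c(s_k)+\w c'(s_k).
\]
Stop if $s_k+l_k>T$. Otherwise, on $[s_k,s_k+l_k]$ the functions $\w c$, $\w c'$, $\zeta$ and $\log\rho$ vary by $O(l_k)$. On the same interval $\|\y'(s)\|=O(\eta ae^{-s/a})=O(\eta\zeta_k)$. Therefore
\[
\x'(s)=\rho(s_k)\big(\w q_k+O(\eta\zeta_k)\big)\qquad\text{for }s\in[s_k,s_k+l_k].
\]
Since $\|\w q_k\|\ge1$, for small $\eta$ this interval contains a point $s_{k+1}$ with $\|\x(s_{k+1})-\x(s_k)\|=t$. The chord $\x(s_{k+1})-\x(s_k)$ makes an angle $O(\eta\zeta_k)$ with $\w q_k$. The angle between $\w q_k$ and $-\y(s_k)$ is
\[
\arctan(a-\zeta_k)+\arctan a\le\phi-\zeta_k/2 .
\]
Fix $\eta$ so small that the two angular errors sum to at most $\zeta_k/2$. Then the chord makes an angle at most $\phi$ with $-\g(s_k)$. The curve has finite length, so the construction stops at some index $k_*$.

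Let $\mathcal C$ be the convex hull of $0$ and the $\y(s_k)$, $k\le k_*$. Consider $f_{\mathcal C}$ on the finite-dimensional span of the $\w c(s_k)$ and $\w c'(s_k)$. By \eqref{eq:normal}, $\w c(s_k)$ is an outer normal of $\mathcal C$ at $\y(s_k)$. Thus $\Pi_{\mathcal C}(\x(s_k))=\y(s_k)$ and $\nabla f_{\mathcal C}(\x(s_k))=\g(s_k)$. The unit vector $\w w=(\x(s_k)-\x(s_{k+1}))/t$ satisfies $\ip{\w w}{\g(s_k)}\ge\xi\|\g(s_k)\|\ge\sqrt m$. By \eqref{eq:rankone}, Simba with these restrictions produces $\x_k=\x(s_k)$ for $k\le k_*$.

The intervals $[s_k,s_k+l_k]$, $k\le k_*$, cover $[0,T]$, and the integral of $e^{as}$ over each is $O(t)$. Hence
\[
k_*+1=\Omega\Big(\frac{e^{aT}}{at}\Big),\qquad \|\x_{k_*}\|\ge\rho(s_{k_*})=\Omega(e^{aT}).
\]
For $k\ge k_*$ choose $\w w=\xi\g_k/\|\g_k\|+\sqrt{1-\xi^2}\,\w v$, where $\w v\perp\g_k$ is a unit vector with $\ip{\w v}{\x_k}\le0$. Then $\|\x_{k+1}\|\ge\|\x_k\|-\xi t$. So $\|\x_k\|\ge\rho(s_{k_*})/2>\sqrt\mu$ whenever $0\le k-k_*\le\rho(s_{k_*})/(2\xi t)$. Since $\max\{a,\xi\}\ge1/2$, we conclude from \eqref{eq:T} that
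\[
K_\epsilon=\Omega\Big(\frac{e^{aT}}t\max\Big\{\frac1a,\frac1\xi\Big\}\Big)
=\Omega\Big(\frac{e^{aT}}{a\xi t}\Big)=\Omega\Big(\frac{\eta\Gamma}{\xi t}\Big).\qedhere
\]
\end{proof}

\subsection{Random coarse models}

The remaining examples use row sampling and a set of \emph{active} entries $x_i$. Within each layer these lie in distinct rows and distinct columns. All other entries start at zero and enter $f$ only through $\mu\|\x\|^2/2$. They remain zero, and \eqref{eq:simba} becomes
\begin{equation}\label{eq:entry}
x_{i,k+1}=x_{i,k}-t\chi_{i,k}\frac{g_{i,k}}{\max\{|g_{i,k}|,\tau\}},
\end{equation}
where $\chi_{i,k}$ indicates that the row of $x_i$ is sampled. In the untruncated case we may put $\tau=\sqrt m$. The same formula holds for the entries of a single vector when $n_\ell=1$.

We call $\theta_{i,k}:=t\sum_{j<k}\chi_{i,j}$ the \emph{clock} of entry $i$. An entry never moves by more than its clock advances. By Kolmogorov's inequality, for $T,\delta_0>0$,
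\begin{equation}\label{eq:clock}
\mathbb P\Big(\max_{k:\,ptk\le T}|\theta_{i,k}-ptk|>\delta_0\Big)\le\frac{tT}{\delta_0^2}.
\end{equation}
In the next example, each entry in turn pushes all later entries away from zero at full speed.

\begin{theorem}\label{thm:lowrandom}
Let \eqref{eq:range} hold and use row sampling at rate $p$. Suppose that the variable is one of the following:
\textbf{(a)} a vector of length $n\ge\kappa^{1/6}$, with $n_\ell=1$;
\textbf{(b)} a list of at least $\kappa^{1/6}$ vector layers;
\textbf{(c)} an $n\times n$ matrix with $n\ge\kappa^{1/6}$ and $n_\ell\le r+1$.
Then there are a function satisfying Assumption \ref{ass:f} and a point with $\|\x_0-\x^*\|=D$ for which
\[
\E K_\epsilon=\Omega\Big(\frac{\kappa^{1/3}D}{pt}+\frac{\sqrt m}{pt\mu}\log\frac{LD^2}{2\epsilon}\Big).
\]
\end{theorem}

\begin{proof}
First take $f=\mu\|\x\|^2/2$ with one active entry, initially $1$. The calculation in \eqref{eq:lowlog}, with $\xi=1$, bounds from below the number of times this entry must be sampled. The mean wait for each sample is $1/p$ iterations. This gives the second term. We may therefore assume $\sqrt m\le c_1\kappa^{-2/3}/4$, where the absolute constant $c_1\in(0,1]$ is defined below.

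\emph{The function.} For an integer $N\ge40$, index the active entries by $10\le i\le N-10$ and set
\[
s_i:=\frac{iN}{40(N-i)},\qquad T:=s_{N-10}=\frac{N(N-10)}{400},\qquad
\beta:=\frac1{100},\qquad \delta_0:=\frac1{100\log N}.
\]
Then $1/4\le s_{10}\le1/3$, $s_i\ge i/40$ and $\sum_is_i^2=O(N^4)$. Put $w_{10}:=1$, and for $i<N-10$ define
\[
h_i:=\frac{s_{i+1}}{s_i}-1=\frac N{i(N-i-1)},\qquad
\zeta_i:=\frac{3\delta_0+\beta/w_i}{s_i},\qquad
w_{i+1}:=w_i\,\frac{1+h_i+\zeta_i}{1-h_i-\zeta_i}.
\]
We have $h_i\le1/7$ and $\sum_ih_i^2=O(1)$. By induction $w_i\ge1$ and $h_i+\zeta_i\le1/3$. It follows that
\[
2\log(1+h_i)\le\log(w_{i+1}/w_i)\le2\log(1+h_i)+2h_i^2+3\zeta_i .
\]
The left inequality gives $w_i\ge s_i^2$, so $\sum_i\zeta_i\le120\,\delta_0\log N+\sum_is_i^{-3}=O(1)$. The right inequality then gives $w_i=O(s_i^2)$. Hence there is an absolute constant $c_1\in(0,1]$ with
\[
b:=\frac\beta{\sum_iw_i}\ge c_1N^{-4}.
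\]
Choose $N=\lfloor(c_1\kappa/4)^{1/6}\rfloor$. Then $\mu N^2\le b/4$, $\sqrt m\le b/4$ and $t\le N^{-4}$. We use $f_{\mathcal C}$, where $\mathcal C$ is the following set of points supported on the active entries:
\[
\mathcal C:=\Big\{\y:\ y_i\ge-b\text{ for all }i,\quad \sum_iw_iy_i\le0\Big\}.
\]
The initial point has $x_{10}=1$ and all other entries zero.

The projection $\y=\Pi_{\mathcal C}(\x)$ has the form $y_i=\max\{-b,x_i-\lambda w_i\}$ for some $\lambda\ge0$. Every $\y\in\mathcal C$ satisfies $w_iy_i\le\beta$, so $\lambda\ge(x_i-\beta/w_i)/w_i$ for all $i$. Consequently,
\begin{equation}\label{eq:push}
\frac{x_j+b}{w_j}\le\frac{x_i-\beta/w_i}{w_i}\ \text{ for some }i
\quad\Longrightarrow\quad \partial_jf_{\mathcal C}(\x)=\mu x_j-\frac b2 .
\end{equation}

\emph{The trajectory.} We have $NtT/\delta_0^2=O(N^{-1}\log^2N)$. By \eqref{eq:clock}, with probability at least $1/2$ all clocks stay within $\delta_0$ of $ptk$ while $ptk\le T$. On this event we prove, by induction on $k$, that
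\begin{equation}\label{eq:claim}
g_{j,k}\le-\sqrt m\qquad\text{whenever }j>10\text{ and }ptk\le s_j .
\end{equation}
Fix $k$ with $ptk\le T$, and let $i+1$ be the smallest $j>10$ with $ptk\le s_j$. For $j>i$, the induction hypothesis and \eqref{eq:entry} give $x_{j,k}=\theta_{j,k}\le s_{i+1}+\delta_0$. If $i>10$, let $k'\le k$ be the first index with $ptk'>s_i$. Then $x_{i,k'}=\theta_{i,k'}$, so
\[
x_{i,k}\ge2\theta_{i,k'}-\theta_{i,k}\ge2s_i-s_{i+1}-3\delta_0 .
\]
The same bound holds for $i=10$, because $x_{10,0}=1\ge2s_{10}$. Since $b\le\beta/w_i$, for every $j>i$ we obtain
\[
\frac{x_{j,k}+b}{w_j}\le\frac{s_i(1+h_i+\zeta_i)}{w_{i+1}}
=\frac{s_i(1-h_i-\zeta_i)}{w_i}\le\frac{x_{i,k}-\beta/w_i}{w_i}.
\]
By \eqref{eq:push}, $g_{j,k}\le\mu N^2-b/2\le-\sqrt m$. This proves \eqref{eq:claim}.

At $k=\lfloor T/(pt)\rfloor$ the last active entry equals its clock, which exceeds $1$. Hence $K_\epsilon>T/(pt)$ with probability at least $1/2$, and $T=\Omega(\kappa^{1/3})$.
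\end{proof}

\subsection{Truncated preconditioners}

The last example shows that Theorem \ref{thm:random} does not extend to truncated preconditioners. It covers the recommended values $r=20$ and $p=1/2$. Many entries first move away from zero at full speed. A few other entries then raise the threshold $\tau$, which slows their return.

\begin{theorem}\label{thm:lowtrunc}
Fix $r\ge1$ and a rational $p\in(0,1]$, and let $\kappa$ be sufficiently large in terms of $r$ and $p$. There are a function of one square matrix satisfying Assumption \ref{ass:f} and a point with $\|\x_0-\x^*\|=D$ with the following property. For all sufficiently small $m$ and all $t,\epsilon$ as in \eqref{eq:range}, row sampling at rate $p$ gives
\[
\E K_\epsilon=\Omega_{r,p}\Big(\sqrt{\frac\kappa{\log\kappa}}\;\frac Dt\Big).
\]
For $p=1$ the logarithm can be omitted.
\end{theorem}

\begin{proof}
Let $\alpha=10^{-5}$ and $n_1=\lfloor\alpha\kappa/8\rfloor$. Choose $n_2$ so that a sample contains fewer than $r+1$ of $n_2$ given rows with probability at most $p/\kappa$. Hoeffding's inequality for sampling without replacement \cite{hoeffding} bounds this probability by $e^{-p^2n_2/2}$ once $pn_2\ge2r$. So we can take $n_2=O_{r,p}(\log\kappa)$. For $p=1$ we take $n_2=r+1$. Put $\nu=\sqrt{n_2/n_1}$, which is small for large $\kappa$.

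The active entries are diagonal entries $x,u_1,\dots,u_{n_1},v_1,\dots,v_{n_2}$. Write $\bar u$ and $\bar v$ for the two averages and $q:=\bar u-2x-\nu\bar v$. Set
\[
f:=\frac\mu2\|\x\|^2+\frac14x^2+\frac\alpha2(4x-\bar u)^2+\frac\alpha2q_+^2,\qquad q_+:=\max\{q,0\}.
\]
Assumption \ref{ass:f} holds. We start from $x=1$ with all other entries zero. Then $f\le1/2$, and so $|x|\le2$, along the whole trajectory. The partial derivatives are given by
\begin{gather*}
\partial_xf=(\mu+\tfrac12)x+4\alpha(4x-\bar u)-2\alpha q_+,\\
n_1\,\partial_{u_i}f=\mu n_1u_i-\alpha(4x-\bar u)+\alpha q_+,\qquad
n_1\nu\,\partial_{v_j}f=\mu n_1\nu v_j-\alpha q_+ .
\end{gather*}

Write $s=ptk$. Below, $o(1)$ refers to $m\to0$, and hence $t\to0$, with $f$ fixed. Call an iteration exceptional if it samples fewer than $r+1$ of the $v_j$. By Kolmogorov's inequality, with probability at least $1/2$ the following holds for all $s\le1/\nu$. Every clock equals $s+o(1)$, and $t$ times the number of exceptional iterations is at most $s/\kappa+o(1)$. We work on this event.

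Suppose that $x\ge1/24$, all $|u_i|\le2$ and all $|\nu v_j|\le1$. Then $\partial_xf\ge1/50$, and it is the largest partial derivative in absolute value. So $x$ falls by $t$ whenever it is sampled. The bounds on $u_i$ and $v_j$ hold for $s\le1$ because of the clocks. Thus $x=1-s+o(1)$ up to the first index $k_2$ with $x<1/24$, at which $s=23/24+o(1)$.

Let $k_1$ be the first index with $q>0$ or $x<1/6$. Before $k_1$, all $v_j$ vanish and $4x-\bar u\ge2x\ge1/3$. Inductively $0\le u_i\le1$, so the numbers $-n_1\partial_{u_i}f$ are at least $\alpha/6$ and within a factor $2$ of each other. Since $r\ge1$ and $m$ is small, $\tau\le\max_i|\partial_{u_i}f|$. Each sampled $u_i$ therefore rises by at least $t/2$. Up to $k_1$ we get $q\ge s/2-2(1-s)-o(1)$. Hence $s\le4/5+o(1)$ at $k_1$, and it is the condition $q>0$ that holds there. Between $k_1$ and $k_2$ the entry $x$ falls at full speed, while the others are limited by their clocks. So at $k_2$,
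\[
q\ge(1-\nu)\big(\tfrac{23}{24}-\tfrac45\big)-o(1)\ge\tfrac17 .
\]

Let $\eta>0$ be a small absolute constant. We claim that, from $k_2$ until $s=\eta/\nu$, no $u_i$ moves by more than $1/50$ from its value at $k_2$. In this period $|\nu v_j|\le2\eta$. As long as the claim holds, $x$ cannot rise above $1/24+t$, so $q\ge1/7-1/50-4\eta-o(1)\ge1/10$. It follows that
\[
|\partial_{v_j}f|\ge\frac\alpha{20n_1\nu},\qquad |\partial_{u_i}f|=O\Big(\frac\alpha{n_1}\Big).
\]
In an iteration that is not exceptional, $\tau\ge\min_j|\partial_{v_j}f|$, so a sampled $u_i$ moves by $O(\nu t)$. Its total displacement is therefore at most $O(\eta)+1/(\nu\kappa)+o(1)$. This is less than $1/50$ for small $\eta$ and large $\kappa$, which proves the claim by induction. Thus $f\ge\alpha/200>\epsilon$ until $s=\eta/\nu$, and $\E K_\epsilon\ge\eta/(2\nu pt)$.
\end{proof}

\section{Conclusions}

The complexity of Simba on strongly convex functions is the sum of the usual linear-rate term and a term that measures the drift of the iterates. Under the assumption of Tsipinakis and Parpas, we determined both terms up to an absolute constant, and the exponent of $\kappa$ in the second is $(1-\xi)/2$. For random coarse models the exponent is $1/3$ without truncation and $1/2$ with it. Our lower bounds do not determine the exponent for a single vector with $1<n_\ell<n$, and they leave a factor $\sqrt{\log\kappa}$ for truncation with $p<1$. Momentum and noisy gradients are not covered.

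\begin{thebibliography}{99}

\bibitem{simba} N.~Tsipinakis and P.~Parpas. Simba: A scalable bilevel preconditioned gradient method for fast evasion of flat areas and saddle points. arXiv:2309.05309, 2023.

\bibitem{khs} A.~Koloskova, H.~Hendrikx and S.~U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In \emph{International Conference on Machine Learning}, 2023.

\bibitem{lobanov} A.~Lobanov, A.~Gasnikov, E.~Gorbunov and M.~Tak\'a\v{c}. Linear convergence rate in convex setup is possible! Gradient descent method variants under $(L_0,L_1)$-smoothness. arXiv:2412.17050, 2024.

\bibitem{vankov} D.~Vankov, A.~Rodomanov, A.~Nedich, L.~Sankar and S.~U. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800, 2024.

\bibitem{gbr} C.~Gupta, S.~Balakrishnan and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{Journal of Machine Learning Research}, 22, 2021.

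\bibitem{jgm} P.~Jawanpuria, B.~Garai and B.~Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747, 2026.

\bibitem{jss} X.~Jiang, A.~Semenov and S.~U. Stich. Enhancing LLM training via spectral clipping. arXiv:2603.14315, 2026.

\bibitem{ykt} A.~Yukhimchuk, M.~Kolar, M.~Tak\'a\v{c} and S.~Choudhury. Gradient clipping beyond vector norms: A spectral approach for matrix-valued parameters. arXiv:2605.11838, 2026.

\bibitem{dion} N.~Amsel, J.~Zhang, K.~Ahn, A.~Naeimi, A.~Feng, B.~Chen, T.~Dao and J.~Langford. Dion3: Full-stack orthogonal updates. arXiv:2608.11612, 2026.

\bibitem{uv} A.~Uschmajew and B.~Vandereycken. A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. arXiv:2106.08020, 2021.

\bibitem{nesterov} Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22(2):341--362, 2012.

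\bibitem{rt} P.~Richt\'arik and M.~Tak\'a\v{c}. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Mathematical Programming}, 144:1--38, 2014.

\bibitem{johannsen} D.~Johannsen. \emph{Random Combinatorial Structures and Randomized Search Heuristics}. PhD thesis, Universit\"at des Saarlandes, 2010.

\bibitem{bg} N.~Bansal and A.~Gupta. Potential-function proofs for gradient methods. \emph{Theory of Computing}, 15(4):1--32, 2019.

\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31(1):1--14, 2015.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\end{thebibliography}

\end{document}
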